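\documentclass[12pt]{article}
\usepackage{times,amssymb,amsmath,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{\Large \bf An elementary proof of the error bound for quantile-based multiclass probability estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Xu and Wang (2012) estimate multiclass conditional probabilities by inverting a grid of quantile regression functions. Their error bound is proved by a four-case analysis together with a modified version of an earlier risk bound, which is quoted without proof. In this paper, a short and self-contained proof is given. The case analysis is replaced by one application of the conditional distribution function. The risk bound is obtained by chaining along increasing lower brackets, where the increments are nonnegative and the usual adaptive truncation is unnecessary. The argument also improves the dependence on the grid size from quadratic to linear. Two conditions left implicit in the original statement are made explicit, and examples show that the statement is false if either is simply omitted.
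\end{abstract}

\section{Introduction}

The conditional class probabilities $p_k({\bf x})=P(Y=k|{\bf X}={\bf x})$, $k=1,\ldots,K$, tell how far a predicted label can be trusted. One way to estimate them without a parametric model is to solve a family of simpler learning problems and record where the answer changes. Wang, Shen and Liu (2008) do this with weighted binary classifiers, and Wu, Zhang and Liu (2010) with weighted multiclass classifiers. Xu and Wang (2012) use $m-1$ regression quantiles (Koenker and Bassett, 1978) of a jittered label, and their main theorem is an exponential bound for the $L_1$ error of the resulting estimate.

The existing proof of that theorem, the only one we know of, has two parts. The first computes the jittered quantiles explicitly, and shows in four cases that the set where a cumulative probability is badly estimated is covered by sets where a quantile is badly estimated. The second invokes a modification of Theorem 2 of Li, Liu and Zhu (2007). Risk bounds of that type, such as Theorem 1 of Shen and Wang (2007), are derived by slicing the function class by both risk and penalty and applying the bracketing inequality of Shen and Wong (1994). Bracketing inequalities rest in turn on chaining with adaptive truncation (Ossiander, 1987), a device retained in the streamlined treatments of Pollard (2002) and van de Geer and Lederer (2013).

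In this paper, both parts are shortened by monotonicity. In the first, two consecutive fitted quantiles enclose a class boundary, and the conditional distribution function carries this enclosure directly to the probability scale. No quantile formula, case distinction or exceptional set is needed. In the second, only downward deviations of the empirical risk matter. The increments along increasing lower brackets are nonnegative, and a nonnegative variable has a sub-Gaussian lower tail governed by its second moment (Maurer, 2003). Hence nothing has to be truncated, and Markov's inequality is the only probabilistic tool.

The nesting of the brackets and the summation over scales are standard, and follow Section 6 of van de Geer and Lederer (2013). The basic inequality and dyadic slicing are standard as well (van de Geer, 2000). The first part exploits the bound $p_k\le1$, which Xu and Wang also use in two of their cases. We have not found the truncation-free chaining argument in the literature.

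Section 2 recalls the estimate and reduces its error to that of the quantiles. Section 3 states the error bound and examines its hypotheses. A summary is given in Section 4, and the proofs are collected in the appendix.

\section{From quantile estimation to probability estimation}

This section describes the estimate and states a deterministic bound for its error.

Let $Y\in\{1,\ldots,K\}$ be jittered as in Machado and Santos Silva (2005), so that $\tilde Y=Y+\varepsilon$ with $\varepsilon$ uniform on $(-0.5,0.5)$ and independent of $({\bf X},Y)$. Given ${\bf X}={\bf x}$, the density of $\tilde Y$ equals $p_k({\bf x})\le1$ on $(k-0.5,k+0.5)$. Its distribution function $G_{\bf x}$ and its $\tau$-th quantile $\tilde f^*_\tau({\bf x})=\min\{y:G_{\bf x}(y)\ge\tau\}$ therefore satisfy
\begin{equation}\label{G}
|G_{\bf x}(y)-G_{\bf x}(y')|\le|y-y'|,\qquad G_{\bf x}(\tilde f^*_\tau({\bf x}))=\tau .
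\end{equation}
Moreover, $p_k=P_k-P_{k-1}$ with $P_k({\bf x})=G_{\bf x}(k+0.5)$.

Let $Z_i=({\bf x}_i,\tilde y_i)$, $i=1,\ldots,n$, be independent copies of $Z=({\bf X},\tilde Y)$. Let ${\cal F}$ be a subset of a reproducing kernel Hilbert space ${\cal H}$, let $J(f)=\frac12\|f\|_{\cal H}^2$, and let $\rho_\tau(v)=v(\tau-I(v<0))$ be the check loss. For $\lambda>0$, the fitted quantile $\hat f_\tau$ is a solution of
\begin{equation}\label{fit}
\min_{f\in{\cal F}}\ \frac1n\sum_{i=1}^n\rho_\tau(\tilde y_i-f({\bf x}_i))+\lambda J(f).
\end{equation}
Xu and Wang display this criterion with a summed loss. Their theory compares the penalty with a risk, so we read $\lambda$ on the averaged scale (\ref{fit}), as in Shen and Wang (2007).

For $m\ge2$, put $\tau_j=j/m$, $\hat f_{\tau_0}=0.5$ and $\hat f_{\tau_m}=K+0.5$. The estimate $\hat p_\lambda=(\hat p_1,\ldots,\hat p_K)^T$ is
\begin{equation}\label{est}
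\hat p_k=\hat P_k-\hat P_{k-1},\qquad \hat P_k({\bf x})=\max\{\tau_j:\hat f_{\tau_j}({\bf x})\le k+0.5\}.
\end{equation}
Its error is $\|\hat p_\lambda-p\|_1=\sum_{k=1}^K\|\hat p_k-p_k\|_1$. All $L_1$ and $L_2$ norms refer to the law of $Z$, with the sample held fixed.

\begin{lemma}\label{inv}
For any fitted quantile functions, crossing or not,
$$
\|\hat p_\lambda-p\|_1\le\frac{2K}{m}+2K\sum_{j=1}^{m-1}\|\hat f_{\tau_j}-\tilde f^*_{\tau_j}\|_1 .
$$
\end{lemma}

\section{Statistical learning theory}

This section turns Lemma \ref{inv} into a probability bound.

\subsection{Asymptotic theory}

Write $e(f,\tilde f^*_\tau)=E\rho_\tau(\tilde Y-f({\bf X}))-E\rho_\tau(\tilde Y-\tilde f^*_\tau({\bf X}))\ge0$ for the excess risk. The three assumptions below are those of Xu and Wang (2012).

\medskip
{\it Assumption 1.} There are a positive sequence $s_n\to0$ and functions $\bar f_\tau\in{\cal F}$ with $e(\bar f_\tau,\tilde f^*_\tau)\le s_n$ for all $\tau\in(0,1)$.

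\medskip
{\it Assumption 2.} There are constants $a_1>0$ and $0<\alpha\le1$ with $a_1\|f-\tilde f^*_\tau\|_1\le e(f,\tilde f^*_\tau)^\alpha$ for all $f\in{\cal F}$ and $\tau\in(0,1)$.

\medskip
Let $H_B(u,{\cal F})$ be the logarithm of the least number of pointwise brackets $[f^l,f^u]$ of $L_2$ width at most $u$ that cover ${\cal F}$. Set ${\cal F}(k)=\{f\in{\cal F}:J(f)\le k\}$ and $J_0=\inf_\tau\max\{J(\bar f_\tau),1\}$.

\medskip
{\it Assumption 3.} There are positive constants $a_2,a_3,a_4$ and a number $\epsilon_n>0$ such that, for all $k\ge1$,
$$
\int_{a_4D}^{a_3^{1/2}D^{\alpha/2}}H_B^{1/2}(u,{\cal F}(k))\,du\le a_2n^{1/2}D,
\quad\mbox{where } D=\min\{\epsilon_n^2+(k-1)\lambda J_0,1\}.
$$

Put $\delta_n^2=\min\{\max(\epsilon_n^2,s_n),1\}$. Two points in the original statement have to be made precise, since Section 3.2 shows that it fails on a literal reading of either. First, the proviso $\lambda J_0\le\delta_n^2/2$ is needed at each fitted level, which is how the original proof uses it:
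\begin{equation}\label{pen}
\lambda\max\{J(\bar f_{\tau_j}),1\}\le\delta_n^2/2,\qquad j=1,\ldots,m-1.
\end{equation}
Second, $a_2$ and $a_4$ are not arbitrary. Their counterparts in the inequality of Shen and Wong (1994) are prescribed small numbers, and they play the same role here.

\begin{theorem}\label{main}
Let Assumptions 1--3 and (\ref{pen}) hold, and let $\rho_\tau(y-f({\bf x}))\le T$ on the sample space for all $f\in{\cal F}$ and all $\tau$. Let $\max(a_2,a_4)\le c/J_0$, where $c=c(a_1,a_3,T)>0$ is given in the proof. Then, for a constant $a_5>0$,
\begin{equation}\label{sharp}
Pr\Big(\|\hat p_\lambda-p\|_1>\frac{2K}{m}+6K(m-1)a_1^{-1}\delta_n^{2\alpha}\Big)\le3m\exp\big(-a_5n\delta_n^{4-2\alpha}\big).
\end{equation}
In particular, the bound of Xu and Wang (2012, Theorem 1) holds:
\begin{equation}\label{xw}
Pr\Big(\|\hat p_\lambda-p\|_1\ge\frac{4K}{m}+2Km^2a_1^{-1}\delta_n^{2\alpha}\Big)\le7mK\exp\big(-a_5n(\lambda J_0)^{2-\alpha}\big).
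\end{equation}
\end{theorem}

\begin{corollary}
If in addition $a_5n\delta_n^{4-2\alpha}\ge2\log m$, then $E\|\hat p_\lambda-p\|_1=O(m^{-1}+m\delta_n^{2\alpha})$.
\end{corollary}

Indeed, the error never exceeds 2, and the probability in (\ref{sharp}) is then at most $3/m$. Taking $m$ of order $\delta_n^{-\alpha}$ gives the rate $\delta_n^{\alpha}$, whereas (\ref{xw}) gives $\delta_n^{2\alpha/3}$.

The theorem is insensitive to the convention for $J_0$. Its proof uses only $1\le J_0\le\delta_n^2/\lambda$, so the infimum over $\tau$ may be replaced by the maximum over the grid, and (\ref{pen}) is then exactly the original proviso. If ${\cal F}(k)$ is defined by $J(f)\le kJ_0$, as in Shen and Wang (2007), the choice $k=1+4t/(\lambda J_0)$ in the proof shows that $\max(a_2,a_4)\le c$ suffices.

For a convex class, such as the one in the example of Xu and Wang, the restriction on the constants can be removed when $\delta_n$ is small. This complement is not needed for Theorem \ref{main}.

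\begin{theorem}\label{convex}
If ${\cal F}$ is convex and $J_0^3\delta_n\to0$, then (\ref{xw}) holds under the other hypotheses of Theorem \ref{main} for arbitrary positive $a_2,a_3,a_4$.
\end{theorem}

\subsection{Two theoretic examples}

The following examples justify the two clarifications above. Both have $K=2$, $T=2$, $a_1=\alpha=1/2$, $m=100$ and $\epsilon_n=\delta_n=10^{-6}$, so the threshold in (\ref{xw}) is $0.16$. In both, $\lambda J_0$ stays away from zero, so the right side of (\ref{xw}) tends to zero for every $a_5>0$. Assumption 2 holds because the conditional density of $\tilde Y$ is at least $1/2$ on the interval of values allowed by ${\cal F}$, which gives $e(f,\tilde f^*_\tau)\ge\|f-\tilde f^*_\tau\|_2^2/4$.

\medskip
{\it Example 1.} Condition (\ref{pen}) cannot be weakened to $\lambda J_0\le\delta_n^2/2$ with $J_0$ an infimum. Let $X$ be uniform on $\{0,1\}$, with $p_2(0)=1$ and $p_2(1)=1/2$. Let ${\cal F}$ consist of all $f$ with $f(0)\in[1.5,2.5]$ and $f(1)\in[0.5,2.5]$, and take
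$$
\lambda=\delta_n^2/2,\qquad J(f)=f(0)^2/10+100\lambda^{-1}(2f(1)-f(0))^2 .
$$
The function $\bar f_\tau=\tilde f^*_\tau$ has values $1.5+\tau$ and $0.5+2\tau$, so $J(\bar f_{1/6})<1$ and $J_0=1$. The entropy integral of ${\cal F}$ is finite, so Assumption 3 holds for large $n$ with any constants. Comparison with $\bar f_{1/6}$ in (\ref{fit}) gives $\lambda J(\hat f_\tau)\le3$, which forces $\hat f_\tau(1)<1.5$ at every fitted level. Thus $\hat p_2(1)=0.01$, and the error is always at least $0.245$.

\medskip
{\it Example 2.} The constants cannot be left unrestricted in general. Let $X$ be uniform on $(0,1)$ and $p_1=p_2=1/2$. For the kernel $1+I(x=x')$, the members of ${\cal H}$ are $f=\beta+h$ with $2J(f)=\beta^2+\sum_xh(x)^2<\infty$. Let ${\cal F}$ consist of those with values in $[0.5,2.5]$. Obtain $\bar f_\tau\in{\cal F}$ by changing the constant $\tilde f^*_\tau$ by $\pm1$ at $n\ge7$ points, so that $n/2\le J(\bar f_\tau)\le n$. Then (\ref{pen}) holds with $\lambda=\delta_n^2/(2n)$. With $a_3=1$ and $a_4=10^9$, the range of integration in Assumption 3 is empty.

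As a function of $h(x_i)$, the averaged loss has slope at least $1/(mn)$ in absolute value, and the penalty has slope at most $2\lambda<1/(mn)$. Almost surely, every $\hat f_{\tau_j}$ with $0<j<m$ is therefore the same function, the interpolant of least norm in ${\cal F}$. Hence $\hat p_2\in\{0.01,1\}$, and the error is at least $0.49$.

\section{Summary}

This paper derives the error bound of Xu and Wang (2012), in a sharper form, from two monotonicity arguments and Markov's inequality. Lemma \ref{inv} does not depend on how the quantiles are fitted, and the chaining lemma in the appendix does not depend on the check loss. Either can therefore be used with other estimation methods.

\section*{Appendix: technical proofs}

{\bf Proof of Lemma \ref{inv}.} Fix ${\bf x}$, drop it from the notation, and let $\Delta=\sum_{j=1}^{m-1}|\hat f_{\tau_j}-\tilde f^*_{\tau_j}|$. By (\ref{G}), $|G(\hat f_{\tau_j})-\tau_j|\le\Delta$ for $0<j<m$, and the left side vanishes for $j=0,m$. If $0\le k<K$ and $\hat P_k=\tau_j$, then $j<m$ and $\hat f_{\tau_j}\le k+0.5<\hat f_{\tau_{j+1}}$ by (\ref{est}). Applying $G$ gives
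$$
\tau_j-\Delta\le G(\hat f_{\tau_j})\le P_k\le G(\hat f_{\tau_{j+1}})\le\tau_j+\frac1m+\Delta .
$$
As $\hat P_K=P_K=1$, we have $|\hat P_k-P_k|\le1/m+\Delta$ for all $k$, and so $|\hat p_k-p_k|\le2/m+2\Delta$. Sum over $k$ and integrate over ${\bf x}$. \hfill$\Box$

\medskip
Write $\nu_n(g)=Eg(Z)-n^{-1}\sum_{i=1}^ng(Z_i)$. The next inequality is of the same type as Theorem 3 of Shen and Wong (1994); the simplification lies in its proof.

\begin{lemma}\label{chain}
Let ${\cal G}$ be a class of functions with $\|g\|_2\le\sigma$, and let $H$ be nonincreasing. Suppose that for each $u>0$ there is a set of at most $e^{H(u)}$ functions, all bounded below by $-T$, which contains for every $g\in{\cal G}$ some $\ell\le g$ with $\|g-\ell\|_2\le u$. If $0<t\le\min(\sigma,\sigma^2/T)$ and
\begin{equation}\label{ent}
\int_{t/8}^{\sigma}H^{1/2}(u)\,du\le n^{1/2}t/64,
\end{equation}
then $\sup_{g\in{\cal G}}\nu_n(g)\le t$ outside an event of probability at most $2e^{-\eta}$, where $\eta=nt^2/(64\sigma)^2$.
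\end{lemma}

\noindent{\bf Proof of Lemma \ref{chain}.} Let $w$ be square integrable, $\theta>0$ and $\theta w\ge-1$. Since $e^{-v}\le1-v+v^2$ for $v\ge-1$, we have $Ee^{\theta(Ew-w)}\le e^{\theta^2Ew^2}$, and Markov's inequality gives
\begin{equation}\label{tail}
Pr(\nu_n(w)>y)\le\exp(-n\theta y+n\theta^2Ew^2).
\end{equation}
For $w\ge0$, this holds for every $\theta>0$.

Let $u_r=2^{-r}\sigma$, and choose $S$ with $t/4<u_S\le t/2$. For $g\in{\cal G}$, pick its minorant $\ell_r$ at each scale $u_r$, $0\le r\le S$, and set
$$
L_r=\max(\ell_0,\ldots,\ell_r),\qquad w_0=L_0,\qquad w_r=L_r-L_{r-1}\quad(r\ge1).
$$
Then $w_0\ge-T$, and $0\le w_r\le g-\ell_{r-1}$ for $r\ge1$. In both cases $\|w_r\|_2\le2u_r$. As $g$ varies, $w_r$ ranges over at most $\exp\sum_{i\le r}H(u_i)$ functions. Since $0\le g-L_S\le g-\ell_S$,
\begin{equation}\label{tele}
\nu_n(g)\le E(g-L_S)+\nu_n(L_S)\le\frac t2+\sum_{r=0}^S\nu_n(w_r).
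\end{equation}
Put $y_r=4u_r\{n^{-1}\sum_{i\le r}(H(u_i)+\eta)\}^{1/2}$. Subadditivity of the square root, the bound $\sum_{r\ge i}u_r\le2u_i$ and (\ref{ent}) yield
$$
\sum_{r=0}^Sy_r\le\frac8{\sqrt n}\sum_{i=0}^Su_i\big(H^{1/2}(u_i)+\eta^{1/2}\big)
\le\frac{16}{\sqrt n}\Big(\int_{t/8}^\sigma H^{1/2}(u)\,du+\sigma\eta^{1/2}\Big)\le\frac t2 .
$$
Apply (\ref{tail}) to $w_r$ with $y=y_r$ and $\theta=y_r/(8u_r^2)$. This is allowed for $r\ge1$ because $w_r\ge0$, and for $r=0$ because $y_0T\le tT\le\sigma^2$. The resulting bound is $\exp\{-\sum_{i\le r}(H(u_i)+\eta)\}$. Hence the probability that $\nu_n(w_r)>y_r$ for some $g$ and $r$ is at most $\min\{1,\sum_{r\ge0}e^{-(r+1)\eta}\}\le2e^{-\eta}$. Outside this event, (\ref{tele}) gives $\nu_n(g)\le t$ for all $g$. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{main}.} We may take $T\ge1$. Finitely many $n$ may be ignored, since decreasing $a_5$ makes the bounds trivial for them. So assume $s_n\le1$, whence $s_n\le\delta_n^2$. Set
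$$
A=5T/a_1+4T^2,\qquad B=\max\{1,(2TA/a_3)^{1/2}\},\qquad c=\frac1{320B},\qquad a_5=\frac1{64^2A}.
$$

First, fix $\tau=\tau_j$ with $0<j<m$, and define for $f\in{\cal F}$
$$
g_f({\bf x},y)=\rho_\tau(y-f({\bf x}))-\rho_\tau(y-\bar f_\tau({\bf x})),\qquad V(f)=Eg_f+\lambda J(f)-\lambda J(\bar f_\tau).
$$
The minimality of $\hat f_\tau$ gives the first inequality below, and Assumption 1 with (\ref{pen}) gives the last:
\begin{equation}\label{basic}
V(\hat f_\tau)\le\nu_n(g_{\hat f_\tau})\le2T,\qquad e(f,\tilde f^*_\tau)+\lambda J(f)\le V(f)+2\delta_n^2 .
\end{equation}

Next, for $\delta_n^2\le t\le2T$, we check that Lemma \ref{chain} applies to
$$
{\cal G}_t=\{g_f:V(f)\le2t\},\qquad \sigma^2=At^\alpha,\qquad H(u)=H_B(u,{\cal F}(4t/\lambda)).
$$
If $V(f)\le2t$, then $e(f,\tilde f^*_\tau)\le4t$ and $f\in{\cal F}(4t/\lambda)$ by (\ref{basic}). As $|g_f|\le\min(T,|f-\bar f_\tau|)$, Assumption 2 gives $Eg_f^2\le T\|f-\bar f_\tau\|_1\le5Tt^\alpha/a_1\le\sigma^2$. Also $\sigma^2\ge2Tt\ge t^2$. A bracket $[f^l,f^u]$ containing $f$ supplies the minorant
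$$
\ell({\bf x},y)=\min_{f^l({\bf x})\le v\le f^u({\bf x})}\rho_\tau(y-v)-\rho_\tau(y-\bar f_\tau({\bf x}))\ge-T,
$$
with $0\le g_f-\ell\le f^u-f^l$. For (\ref{ent}), take $k=1+4t/\lambda$ in Assumption 3. Then $t/(2T)\le D\le5J_0t$, so the choice of $B$ and $c$ ensures that
\begin{equation}\label{scale}
H(Bv)\le H_B(v,{\cal F}(k))\ \ (v>0),\qquad \sigma/B\le a_3^{1/2}D^{\alpha/2},\qquad \max(a_2,a_4)BD\le t/64 .
\end{equation}
After the substitution $u=Bv$, Assumption 3 therefore bounds the integral in (\ref{ent}) by $Ba_2n^{1/2}D\le n^{1/2}t/64$.

Finally, if $V(\hat f_\tau)>\delta_n^2$, then $t<V(\hat f_\tau)\le2t$ for some $t=2^i\delta_n^2$ with $i\ge0$. By (\ref{basic}), $t\le2T$ and $\sup_{{\cal G}_t}\nu_n>t$. With $q=\exp(-a_5n\delta_n^{4-2\alpha})$, Lemma \ref{chain} and $2^{i(2-\alpha)}\ge i+1$ give
\begin{equation}\label{peel}
Pr\big(V(\hat f_\tau)>\delta_n^2\big)\le\min\Big\{1,\ 2\sum_{i\ge0}q^{i+1}\Big\}\le3q .
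\end{equation}
Thus, with probability at least $1-3mq$, all $m-1$ fits have excess risk at most $3\delta_n^2$ by (\ref{basic}), and $L_1$ error at most $3a_1^{-1}\delta_n^{2\alpha}$ by Assumption 2. Lemma \ref{inv} now gives (\ref{sharp}). Since $3(m-1)\le m^2$ and $\lambda J_0\le\delta_n^2$, (\ref{xw}) follows. \hfill$\Box$

\medskip
\noindent{\bf Proof of Theorem \ref{convex}.} The size of $a_2$ and $a_4$ entered the preceding proof only through (\ref{scale}). We obtain (\ref{scale}) instead by shrinking towards $\bar f_\tau$, a familiar use of convexity (van de Geer, 2002). Take
$$
k=1+2\delta_n^2/\lambda,\qquad B=bt^{1/2}/\delta_n,\qquad b^2=\max(8,A/a_3).
$$
Then $B\ge1$ and $\delta_n^2\le D\le3J_0\delta_n^2$. For $f\in{\cal F}(4t/\lambda)$, both $J(f/B)$ and $J(\bar f_\tau)$ are at most $k/4$, so $(1-1/B)\bar f_\tau+f/B\in{\cal F}(k)$. Undoing this map multiplies bracket widths by $B$, which proves the first part of (\ref{scale}). The second follows from $\sigma^2/B^2\le a_3t^{\alpha-1}\delta_n^2\le a_3\delta_n^{2\alpha}$. The third holds when $t\ge CJ_0^2\delta_n^2$, where $C=\max\{1,(192b\max(a_2,a_4))^2\}$.

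Start the dyadic slices in (\ref{peel}) at $CJ_0^2\delta_n^2$, and put $M=(3CJ_0^2)^\alpha$. With probability at least $1-3mq$,
$$
\|\hat p_\lambda-p\|_1\le\frac{2K}m+2KmMa_1^{-1}\delta_n^{2\alpha}.
$$
If $m\ge M$, the last term is at most $2Km^2a_1^{-1}\delta_n^{2\alpha}$. If $m<M$, it is less than $2K/m$ once $M^3\delta_n^{2\alpha}<a_1$, which holds for all but finitely many $n$. In either case (\ref{xw}) follows. \hfill$\Box$

\end{document}
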